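\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of selection consistency for empirical Bayes data integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the two variable selection consistency theorems of Rognon-Vael and Rossell, for block-dependent prior inclusion probabilities that are either fixed or estimated by empirical Bayes. The proof bounds the expected square root of the posterior normalizing constant, by induction on the number of covariates. Both theorems are false as printed, because their conditions omit a factor of order $\sqrt{\log p}$. We restore this factor and show that, for orthogonal designs, the corrected conditions are necessary and sufficient. We also treat restricted model spaces, where the empirical Bayes theorem needs a further condition.
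\end{abstract}

\maketitle

\section{Introduction}

Data integration in variable selection means letting outside information, such as a list of genes reported by an earlier study, influence which covariates enter a regression. A simple way to do so is to group the covariates into blocks and give each block its own prior inclusion probability. \citet{RR}, henceforth RR, state two main theorems for this setting. Their Theorem 1 says that the posterior probability of the true model tends to one when the block probabilities are suitably chosen. Their Theorem 2 says the same when these probabilities come from a two-step empirical Bayes procedure.

The proofs in RR adapt those of \citet{RRZ} for block $L_0$ penalties, which follow the strategy of \citet{Ro}. One bounds the expected posterior probability of each model by integrating non-central chi-squared tails, and then counts models. In RR this takes ten lemmas. For earlier consistency results without blocks, see \citet{AL}, \citet{NH} and \citet{CSV}. When the likelihood is raised to a power below one, chi-squared moment generating functions give shorter arguments, see \citet{MMW} and \citet{Liu}. For the ordinary posterior, \citet{YW} pointed out that Bayes factors of overfitted models are heavy tailed. Their stable limit theorem shows that the average of $q$ independent copies of $e^{\chi^2_1/2}$ has order $\sqrt{\log q}$.

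We instead bound one fractional moment of the sum over all models. The inequality behind this, $(x+y)^t\le x^t+y^t$ for $0<t\le1$, is a classical tool for multiplicative cascades \citep{KP}, and square roots were used for posterior consistency by \citet{Wa}. What we add is an induction in which each covariate has its own exponent $t$. Both theorems then follow from two short lemmas, without tail bounds or model counting.

The statements in RR cannot be proved verbatim, because the factor $\sqrt{\log q}$ just mentioned makes both of them false, even for orthogonal designs. We insert this factor into one condition of each theorem, show that no smaller change would do, and keep the other conditions and the conclusions as they are.

Section \ref{sec:framework} sets the notation. Section \ref{sec:theory} states the two theorems, the necessity of the correction, and a version for restricted model spaces. Section \ref{sec:discussion} offers closing remarks. The complete proof of the two theorems is in Section \ref{sec:main}, and it uses none of the later sections.

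\section{Framework}\label{sec:framework}

Let $y\sim N(X\theta^*,\phi I_n)$, where $X$ is a fixed $n\times p$ matrix and $\phi$ is known. A model is a set $\gamma\subseteq\{1,\dots,p\}$, and $P_\gamma$ is the projection onto the span of the corresponding columns $X_\gamma$. The model space $\Gamma$ is any family of full-rank models that includes the support $\gamma^*$ of $\theta^*$.

Covariate $j$ belongs to block $z_j\in\{1,\dots,B\}$. Block $b$ has $p_b$ covariates, of which $s_b$ are active and $q_b=p_b-s_b$ inactive. We write $s=\sum_b s_b$ and $q=\max_b q_b$. As is implicit in RR, $s_b,q_b\ge1$.

The model prior includes covariate $j$ independently with probability $\omega_{z_j}$, and is restricted to $\Gamma$. The coefficients have Zellner's prior $N(0,gn\phi(X_\gamma^TX_\gamma)^{-1})$. We assume $gn\to\infty$, which covers the range $|\log g|=o(\log n)$ of RR. With $c=gn/(1+gn)$ and $\ell=\frac12\log(1+gn)$, the posterior on $\Gamma$ is
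\begin{equation}\label{eq:post}
\pi(\gamma\mid y,\omega)\propto
\exp\Big\{\frac{c\|P_\gamma y\|^2}{2\phi}-\sum_{j\in\gamma}\kappa_{z_j}\Big\},
\qquad \kappa_b=\ell+\log(1/\omega_b-1).
\end{equation}
Collinearity and signal strength are measured by
\begin{equation}\label{eq:rho}
\rho=\min_{\gamma\not\supseteq\gamma^*}\lambda_{\min}
\Big(\tfrac1nX_{\gamma^*\setminus\gamma}^T(I-P_\gamma)X_{\gamma^*\setminus\gamma}\Big),
\qquad \mu_j=\frac{n\rho\,\theta_j^{*2}}{\phi},
\end{equation}
and $\mu_{\min,b}$ is the smallest $\mu_j$ among the active covariates of block $b$. The minimum in \eqref{eq:rho} runs over all full-rank models. One can also read RR's definition as a minimum over $\Gamma$ only, as in \citet{RRZ}. The two readings agree when $\Gamma$ contains every full-rank model, and Section \ref{ssec:restricted} treats the second one in general.

\section{Theory for variable selection consistency}\label{sec:theory}

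Conditions A1--A6 below are those of RR, and a star marks a corrected condition. Limits are taken as $n\to\infty$, and conditions involving $b$ are required for every block.

\subsection{Consistency with data integration}

For a vector of block penalties $\kappa$, put
\[
f_b=\kappa_b-\log q_b,\qquad h_b=f_b-\tfrac12\log\kappa_b,\qquad
1-\nu(\kappa)=\min_b\frac{f_b}{2\kappa_b}\le\frac12 .
\]
\begin{enumerate}
\item[\bf A1.] $B$ does not depend on $n$.
\item[\bf A2.] $f_b\to\infty$.
\item[\bf A2*.] $f_b\to\infty$ and $h_b\to\infty$.
\item[\bf A3.] $\sqrt{(1-\nu(\kappa))\mu_{\min,b}/6}-\sqrt{\kappa_b}-\sqrt{\log s_b}\to\infty$.
\end{enumerate}

\begin{theorem}\label{thm:1}
Under A1, A2* and A3, for all large $n$,
\[
1-E[\pi(\gamma^*\mid y,\omega)]\le6\sum_{b=1}^B\big(e^{-h_b}+e^{-\kappa_b/2}\big).
\]
In particular, $E[\pi(\gamma^*\mid y,\omega)]\to1$.
\end{theorem}

\subsection{Consistency for empirical Bayes}

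The procedure of RR starts from $\hat\omega^{(0)}_b=1/(p+1)$, so that all its initial penalties $\kappa^{(0)}_b$ equal $K=\ell+\log p$. It then sets
\[
\hat\omega^{(1)}_b=\frac{\hat s_b}{p_b},\qquad
\hat s_b=\sum_{j:\,z_j=b}\pi(j\in\gamma\mid y,\hat\omega^{(0)}).
\]
Let $\kappa^{(1)}$ be the penalties given by $\hat\omega^{(1)}$. Let $\kappa^\circ_b=\ell+\log(q_b/s_b)$ be those given by the true proportions $s_b/p_b$. The quantity called $\psi$ in RR is $\nu(\kappa^\circ)$.

Fix sequences $g_b\to\infty$. An active signal $j$ in block $b$ is \emph{large} if
\begin{equation}\label{eq:large}
\sqrt{(1-\nu(\kappa^{(0)}))\mu_j/6}-\sqrt K-\sqrt{\log s_b}\ge g_b .
\end{equation}
It is \emph{small} if $n\bar\lambda\theta_j^{*2}/\phi=o(K)$, where $\bar\lambda=\lambda_{\max}(X_{\gamma^*}^TX_{\gamma^*}/n)$, and \emph{intermediate} if it is neither. Let $L_b$ count the large signals in block $b$, and let $w$ count all intermediate signals.
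\begin{enumerate}
\item[\bf A4.] $s=o(\sqrt{1+gn})$.
\item[\bf A4*.] $\sum_b s_b\sqrt{1+\log q_b}=o(\sqrt{1+gn})$.
\item[\bf A5.] $\sqrt{(1-\nu(\kappa^\circ))\mu_{\min,b}/6}-\sqrt{\ell+\log(p_b/L_b-1)}-\sqrt{\log s_b}\to\infty$.
\item[\bf A6.] $w=O(1)$, and block $b$ has $O(q_b)$ small signals.
\end{enumerate}

\begin{theorem}\label{thm:2}
Under A1, A4*, A5 and A6, $E[\pi(\gamma^*\mid y,\hat\omega^{(1)})]\to1$.
\end{theorem}

\subsection{Necessity of the corrected conditions}

RR claim these two limits under A2 and A4. The starred conditions are exactly what is needed instead.

\begin{proposition}\label{prop:1}
Let $X^TX=nI$ and $g=1$, and let $\Gamma$ contain all models.
\begin{enumerate}
\item[(i)] Under A1--A3, $E[\pi(\gamma^*\mid y,\omega)]\to1$ if and only if A2* holds.
\item[(ii)] Under A1 and A4--A6, $E[\pi(\gamma^*\mid y,\hat\omega^{(1)})]\to1$ if and only if A4* holds.
\item[(iii)] There is an example satisfying A1--A6 in which both expectations tend to $0$.
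\end{enumerate}
\end{proposition}

The factor is lost in RR's lemma on convergence to a reduced set of models. There, a bound proved for each fixed exponent below one is applied with an exponent that depends on $n$ and may tend to one.

\subsection{Restricted model spaces}\label{ssec:restricted}

Let $\rho_\Gamma\ge\rho$ be the minimum in \eqref{eq:rho} taken over $\gamma\in\Gamma$ only, where we assume that some $\gamma\in\Gamma$ misses an active covariate. This is the useful quantity when $p>n$, since $\rho$ is then usually zero. Put
\[
\eta(\kappa)=\min\{1-\nu(\kappa),\ \min_b h_b/\kappa_b\},\qquad h=K-\log q-\tfrac12\log K .
\]
\begin{enumerate}
\item[\bf A7.] Either $p\le(1+gn)^2$, or $wK/h=o(\min_b\min\{s_b,q_b\})$.
\end{enumerate}

\begin{theorem}\label{thm:3}
In A3, A5 and \eqref{eq:large}, replace $\rho$ by $\rho_\Gamma$ and $1-\nu(\cdot)$ by $\eta(\cdot)$.
\begin{enumerate}
\item[(i)] Under A1, A2* and A3, $E[\pi(\gamma^*\mid y,\omega)]\to1$.
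\item[(ii)] Under A1, A4* and A5--A7, $E[\pi(\gamma^*\mid y,\hat\omega^{(1)})]\to1$.
\end{enumerate}
\end{theorem}

We have $\eta(\kappa)=1-\nu(\kappa)$ whenever $f_b\ge\log\kappa_b$ for all $b$. Hence the betamin conditions are those of RR, unless some $f_b$ lies between $\frac12\log\kappa_b$ and $\log\kappa_b$. The second alternative in A7 holds if there are no intermediate signals. It also holds if $p$ is polynomial in $gn$ and all $s_b,q_b\to\infty$. Some condition of this kind is unavoidable.

\begin{proposition}\label{prop:2}
With $\rho_\Gamma$ in place of $\rho$, there is an example with $s=30$ and $p\asymp n^{10}$ that satisfies A1, A4*, A5 and A6, whether these are stated with $1-\nu$ or with $\eta$, and in which $E[\pi(\gamma^*\mid y,\hat\omega^{(1)})]\to0$.
\end{proposition}

\section{Discussion}\label{sec:discussion}

The short proof shows which parts of the conditions matter. Theorem \ref{thm:1} uses A3 only through $\mu_{\min,b}\ge12(\kappa_b+\log s_b)$, so the factor $1-\nu$ could be replaced there by $1/2$. Under the conditions of Theorem \ref{thm:2}, the posterior from the first step is already consistent. That theorem therefore shows that the empirical Bayes update preserves consistency, but not that it enlarges the range where consistency holds.

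Proposition \ref{prop:1} concerns the posterior probability of $\gamma^*$, and does not imply that the posterior mode is wrong. For restricted model spaces, we do not claim that $\eta$ or A7 is the best possible repair.

\section*{Supplementary material}

The remaining sections prove all the results stated above.

\section{Proofs of Theorems \ref{thm:1} and \ref{thm:2}}\label{sec:main}

\subsection{Auxiliary results}

Rescale so that $\phi=1$, and write $S=\gamma^*$, $m=X\theta^*$ and $\eps=y-m$. The projection onto a subspace $H$ is $P_H$. For $k\in\mathbb R^p$, let $k(A)=\sum_{j\in A}k_j$ and
\[
R_\gamma(k)=\exp\Big\{\frac c2\big(\|P_\gamma y\|^2-\|P_Sy\|^2\big)-k(\gamma\setminus S)+k(S\setminus\gamma)\Big\},
\quad Z(k)=\sum_{\gamma\in\Gamma}R_\gamma(k).
\]
Note that $Z\ge R_S=1$. We identify block penalties $\kappa$ with the vector $k_j=\kappa_{z_j}$, so that \eqref{eq:post} gives $\pi(S\mid y,\omega)=1/Z(\kappa)$.

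The first lemma controls how much noise the inactive covariates can fit.

\begin{lemma}\label{lem:1}
Let $H$ be a subspace of $\mathbb R^n$, let $x_1,\dots,x_N\in\mathbb R^n$, and let $a_1,\dots,a_N\ge2$. Put $H_A=H+\operatorname{span}\{x_j:j\in A\}$ and
\[
T=\sum_{A\subseteq\{1,\dots,N\}}\exp\big\{\tfrac12\|(P_{H_A}-P_H)\eps\|^2-a(A)\big\}.
\]
Then $E\sqrt T\le\exp\big(3\sum_j\sqrt{a_j}\,e^{-a_j}\big)$.
\end{lemma}

\begin{proof}
Let $\beta_j=\sqrt{a_j}\,e^{1-a_j}$. We show by induction on $N$ that, for every $H$,
\[
(ET^t)^{1/t}\le\prod_j(1+\beta_j)^2\qquad\text{whenever }0<t\le1-1/a_j\text{ for all }j .
\]
The lemma follows by taking $t=1/2$. If $N=0$ then $T=1$. Otherwise, let $a_1$ be the smallest $a_j$. Since $(ET^t)^{1/t}$ is non-decreasing in $t$, we may take $t=1-1/a_1$. Splitting the sum according to whether $1\in A$ gives
\[
T=T'+e^{W/2-a_1}T'',\qquad W=\|(P_{H_{\{1\}}}-P_H)\eps\|^2,
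\]
where $T'$ and $T''$ are the sums for $x_2,\dots,x_N$ built on $H$ and on $H_{\{1\}}$, respectively. The variable $W$ is $\chi^2_1$ or zero, so
\[
Ee^{t(W/2-a_1)}\le(1-t)^{-1/2}e^{-ta_1}=\beta_1 .
\]
It is independent of $T''$, which is a function of $(I-P_{H_{\{1\}}})\eps$. By subadditivity of $x^t$ and the induction hypothesis,
\[
ET^t\le E(T')^t+\beta_1E(T'')^t\le(1+\beta_1)\prod_{j\ge2}(1+\beta_j)^{2t}.
\]
Raise both sides to the power $1/t\le2$.
\end{proof}

The second lemma also accounts for the active covariates that a model omits.

\begin{lemma}\label{lem:2}
If $k$ is non-random and $k_j\ge2$ for all $j\notin S$, then
\[
E\sqrt{Z(k)}\le e^{3\Delta(k)},\qquad
\Delta(k)=\sum_{j\notin S}\sqrt{k_j}\,e^{-k_j}+\sum_{j\in S}e^{k_j/2-c\mu_j/8}.
\]
In particular, if $\Delta(k)\to0$ then $Z(k)\to1$ in probability.
\end{lemma}

\begin{proof}
Fix $D\subseteq S$, and let $Z_D$ be the part of $Z(k)$ coming from models $\gamma=(S\setminus D)\cup A$ with $A\cap S=\emptyset$. Let $V$ be the span of all columns outside $D$, and write $m=u+v$ with $u\in V$ and $v\perp V$. The columns in $S\setminus D$ can be completed by inactive columns to a basis of $V$. Applying \eqref{eq:rho} to this full-rank model gives $\|v\|^2\ge\mu(D)$.

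Let $H$ be spanned by $u$ and the columns in $S\setminus D$. Define $H_A$ and $T$ as in Lemma \ref{lem:1}, from the inactive columns and $a_j=k_j$. The space $H_A$ lies in $V$ and contains $u$ and the columns of $\gamma$. Hence
\[
\|(I-P_\gamma)y\|^2\ge\|(I-P_{H_A})y\|^2=\|v\|^2+2v^T\eps+\|\eps\|^2-\|P_{H_A}\eps\|^2 .
\]
On the other hand, $\|(I-P_S)y\|^2=\|(I-P_S)\eps\|^2\le\|\eps\|^2-\|P_{S\setminus D}\eps\|^2$. Subtracting, using $c\le1$ and summing over $A$, we get
\[
Z_D\le e^{k(D)}\cdot T\cdot e^{W/2}\cdot e^{-c(v^T\eps+\|v\|^2/2)},\qquad
W=\|(P_H-P_{S\setminus D})\eps\|^2 .
\]
The three random factors are independent, being functions of the projections of $\eps$ on the mutually orthogonal spaces $V\cap H^\perp$, $H$ and $V^\perp$. The variable $W$ is $\chi^2_1$ or zero, and it is zero if $D=\emptyset$, so $Ee^{W/4}\le2^{|D|/2}$. The square root of the last factor has mean $e^{(c^2/8-c/4)\|v\|^2}\le e^{-c\mu(D)/8}$. Therefore, by Lemma \ref{lem:1},
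\[
E\sqrt{Z_D}\le\exp\Big(3\sum_{j\notin S}\sqrt{k_j}\,e^{-k_j}\Big)\prod_{j\in D}\sqrt2\,e^{k_j/2-c\mu_j/8}.
\]
Finally, use $\sqrt Z\le\sum_D\sqrt{Z_D}$ and $\sum_D\prod_{j\in D}x_j=\prod_j(1+x_j)\le e^{\sum_jx_j}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}

Since $1-\nu\le1/2$, A3 gives $\mu_{\min,b}\ge12(\kappa_b+\log s_b)$ for large $n$. Once $c\ge2/3$, it follows that $\Delta(\kappa)\le\sum_b(e^{-h_b}+e^{-\kappa_b/2})$. By Jensen's inequality and Lemma \ref{lem:2},
\[
E[1/Z(\kappa)]\ge\big(E\sqrt{Z(\kappa)}\big)^{-2}\ge e^{-6\Delta(\kappa)}\ge1-6\Delta(\kappa).\qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:2}}

Let $k^{[\tau]}$ be obtained from $k$ by adding $\tau>0$ on $S$ and subtracting $\tau$ off $S$, so that $R_\gamma(k^{[\tau]})=e^{\tau|\gamma\triangle S|}R_\gamma(k)$. This identity has two consequences, both valid for every $y$:
\begin{gather}
\tau\sum_b|\hat s_b-s_b|
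\le\tau\sum_\gamma|\gamma\triangle S|\,\pi(\gamma\mid y,\hat\omega^{(0)})
\le\log Z\big((\kappa^{(0)})^{[\tau]}\big),\label{eq:count}\\
Z(\kappa^{(1)})\le Z\big((\kappa^\circ)^{[1]}\big)
\quad\text{if }\max_b|\kappa^{(1)}_b-\kappa^\circ_b|\le1.\label{eq:mono}
\end{gather}
The last inequality in \eqref{eq:count} is Jensen's inequality together with $Z(\kappa^{(0)})\ge1$, and \eqref{eq:mono} holds term by term.

It suffices to show that $\Delta(\kappa^\circ)\to0$ and $\Delta(\kappa^{(0)})\to0$. Indeed, both penalty vectors diverge and $\Delta(k^{[1]})\le e\Delta(k)$, so Lemma \ref{lem:2} then applies to their shifts. By \eqref{eq:count} with $\tau=1$, $\hat s_b=s_b+o_P(1)$. Since $s_b,q_b\ge1$, this gives
\begin{equation}\label{eq:close}
\kappa^{(1)}_b=\kappa^\circ_b+o_P(1).
\end{equation}
Then \eqref{eq:mono} gives $Z(\kappa^{(1)})\to1$ in probability, and bounded convergence proves the theorem.

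Consider $\kappa^\circ$ first. Here $f_b=\ell-\log s_b\to\infty$, and A4* gives
\[
e^{-h_b}\le\big(\sqrt{\log q_b}+\sqrt{f_b}\big)e^{-f_b}\to0 ,
\]
so A2* holds. Since $L_b\le s_b$, A5 implies A3. Thus $\Delta(\kappa^\circ)\to0$, as in the proof of Theorem \ref{thm:1}.

To treat $\kappa^{(0)}$, we bound all the signals from below. By A3 for $\kappa^\circ$, every active $j$ in block $b$ satisfies $(1-\nu(\kappa^\circ))\mu_j\ge6(\kappa^\circ_b+\log s_b)\ge6\ell$. Looking at a block with $q_b=q$, and using $f_b\le\ell$, shows that $1-\nu(\kappa^\circ)\le\ell/(2\ell+2\log q)$. Also $p\le s+Bq\le2sq$, so A4 gives $K\le2\ell+\log q$ for large $n$. Hence
\begin{equation}\label{eq:floor}
\mu_j\ge12(\ell+\log q)\ge6K\qquad\text{for all }j\in S .
\end{equation}
Because $\rho\le\bar\lambda$, there are no small signals. Large signals satisfy $\mu_j\ge12(K+\log s_b)$, and we use \eqref{eq:floor} for the $w$ intermediate ones. Since $c\to1$, for large $n$
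\[
\Delta(\kappa^{(0)})\le\sqrt K\,e^{-\ell}+Be^{-K/2}+we^{-K/5}.
\]
The first term vanishes by $K\le2\ell+\log q$ and A4*, and the others by A1 and A6. \qed

\section{Proof of Proposition \ref{prop:1}}

Suppose that $q_b\to\infty$ along a subsequence. Adding to $S$ an inactive covariate $j$ of block $b$ gives $R_{S\cup\{j\}}=e^{c\xi_j^2/2-\kappa_b}$, where the $\xi_j$ are independent standard normal. Let $Y_j=e^{\xi_j^2/2}\,1\{\xi_j^2\le\log q_b\}$. Then $EY_j=\sqrt{(2/\pi)\log q_b}$ and $Y_j\le\sqrt{q_b}$, so the average of the $Y_j$ has variance at most $EY_j/\sqrt{q_b}\to0$. Moreover $e^{c\xi_j^2/2}\ge q_b^{-1/(2+2n)}Y_j$, and this factor tends to one because $q_b\le n$. Hence, with probability tending to one, simultaneously for all $\kappa$,
\begin{equation}\label{eq:lower}
Z(\kappa)\ge1+\tfrac12e^{-f_b}\sqrt{\log q_b}.
\end{equation}

(i) Sufficiency is Theorem \ref{thm:1}. If A2 holds and A2* fails, then for some $b$ the sequence $e^{-f_b}\sqrt{\kappa_b}$ stays away from zero along a subsequence. So does $e^{-f_b}\sqrt{\log q_b}$, because $e^{-f_b}\sqrt{f_b}\to0$. This forces $q_b\to\infty$, and \eqref{eq:lower} rules out consistency.

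(ii) Sufficiency is Theorem \ref{thm:2}. Beyond A4, the proof of \eqref{eq:close} used A4* only to obtain $\sqrt K e^{-\ell}\to0$, which is automatic when $p\le n$ and $g=1$. So \eqref{eq:close} holds. If A4* fails, then for some $b$ the sequence $s_b\sqrt{\log q_b/(1+n)}$ stays away from zero along a subsequence, and A4 forces $q_b\to\infty$ there. This sequence is the value of $e^{-f_b}\sqrt{\log q_b}$ at $\kappa^\circ$, so \eqref{eq:lower} applied to $\kappa^{(1)}$ rules out consistency.

(iii) Take $B=1$, $p=n$, $s=\lfloor\sqrt n/(\log n)^{1/4}\rfloor$, $\omega=s/p$, and $\theta_j^*=1$ on $S$. Then $\kappa=\kappa^\circ$ and $f_1\sim\frac14\log\log n$. All penalties are $O(\log n)$ while $\mu_j=n$, so all signals are large and A1--A6 hold. As $e^{-f_1}\sqrt{\log q_1}\sim(\log n)^{1/4}$, \eqref{eq:close} and \eqref{eq:lower} show that $Z(\kappa)$ and $Z(\kappa^{(1)})$ tend to infinity in probability. \qed

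\section{Proof of Theorem \ref{thm:3}}

From here on, $\mu_j$ is defined with $\rho_\Gamma$. The next lemma replaces Lemma \ref{lem:2}. It combines Lemma \ref{lem:1} with two standard devices: comparison through the model $\gamma\cup S$, as in \citet{Ro} and RR, and a weighted union bound, as in \citet{BM}.

\begin{lemma}\label{lem:3}
Let $0<\delta\le1/2$, possibly depending on $n$, and let $k$ be non-random with $k_j\ge4$ off $S$. Put $r_j=k_j$ for $j\notin S$ and $r_j=c\delta\mu_j/2-k_j$ for $j\in S$. Then $Z(k)\to1$ in probability, provided that
\begin{equation}\label{eq:crit}
\sum_{j\notin S}\sqrt{r_j}\,e^{-(1-\delta)r_j}+\sum_{j\in S}e^{-(1-\delta)r_j}\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $a_j=(1-\delta)r_j$. These are all positive for large $n$. For $\gamma\in\Gamma$, put $A=\gamma\setminus S$, $D=S\setminus\gamma$ and $v=(I-P_\gamma)m$, so that $\|v\|^2\ge\mu(D)$. Let $\xi_\gamma=v^T\eps/\|v\|$, or $\xi_\gamma=0$ if $v=0$. Since $P(\xi_\gamma^2>2x)\le e^{-x}$, the bounds $\xi_\gamma^2\le2a(A\cup D)$ hold for all $\gamma$ outside an event of probability at most $\prod_j(1+e^{-a_j})-1\to0$.

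Let $Q_A=\|(P_{S\cup A}-P_S)\eps\|^2$. The vector $v$ lies in the span of $X_{S\cup A}$ and is orthogonal to $X_\gamma$. Hence
\[
\|P_\gamma y\|^2-\|P_Sy\|^2\le Q_A-(\|v\|+\xi_\gamma)^2
\le Q_A-\delta\|v\|^2+\frac{\delta}{1-\delta}\,\xi_\gamma^2 .
\]
Outside the exceptional event, this gives $\log R_\gamma(k)\le Q_A/2-a(A)-a(D)$. Thus $1\le Z(k)\le T\prod_{j\in S}(1+e^{-a_j})$, where $T=\sum_Ae^{Q_A/2-a(A)}\ge1$. The product tends to one, and $E\sqrt T\to1$ by Lemma \ref{lem:1}.
\end{proof}

For part (i), take $\delta=\eta(\kappa)/2\le1/4$. As $\delta\kappa_b\le h_b/2$, the first sum in \eqref{eq:crit} is at most $\sum_be^{-h_b/2}$. Once $c\ge8/9$, A3 gives $c\delta\mu_j/2\ge\frac43(\kappa_b+\log s_b)$ for active $j$ in block $b$. So the second sum is at most $\sum_be^{-\kappa_b/4}$, and Lemma \ref{lem:3} applies.

For part (ii), the proof of Theorem \ref{thm:2} still shows that $\kappa^\circ$ satisfies A2* and A3, that \eqref{eq:floor} holds, that no signal is small, and that $e^{-h}\le\sqrt Ke^{-\ell}\to0$. So $\kappa^\circ$ satisfies \eqref{eq:crit}, and hence so does $(\kappa^\circ)^{[1]}$. By \eqref{eq:mono}, it remains to prove \eqref{eq:close}.

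Take $\delta=0.9\min\{1/2,h/K\}$, $\tau=h/100\le K/100$ and $k=(\kappa^{(0)})^{[\tau]}$. The first sum in \eqref{eq:crit} is at most $Bq\sqrt Ke^{-K+\delta K+\tau}\le Be^{-0.09h}$. As $\delta\ge0.9\,\eta(\kappa^{(0)})$, large signals eventually satisfy $c\delta\mu_j/2\ge2(K+\log s_b)$, so they contribute at most $Be^{-0.49K}$ to the second sum. Only the intermediate signals remain.

Suppose that $p\le(1+gn)^2$. Then $\ell\ge K/5$ and $x=(\log q)/K\in[0,4/5]$, so $(1-x)(x+1/5)\ge1/5$. Since $h/K=1-x-o(1)$, the two bounds in \eqref{eq:floor} give
\[
\delta\mu_j/2\ge0.45K\min\{3,\ 12(1-x-o(1))(x+1/5)\}\ge(1.08-o(1))K .
\]
As $k_j\le1.01K$ and $w=O(1)$, condition \eqref{eq:crit} holds. Then \eqref{eq:count} gives $\hat s_b=s_b+o_P(1)$.

Under the other alternative in A7, let $k'$ be $k$ with its intermediate entries lowered by $2K$. Then $k'$ satisfies \eqref{eq:crit} and $Z(k)\le e^{2Kw}Z(k')$. By \eqref{eq:count},
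\[
|\hat s_b-s_b|\le200\,wK/h+o_P(1)=o_P(\min\{s_b,q_b\}).
\]
In both cases \eqref{eq:close} follows. \qed

\section{Proof of Proposition \ref{prop:2}}

Let $g=\phi=1$, so that $\ell\sim\frac12\log n$. For $j\le31$, let column $j$ be $\sqrt n$ times the $j$th coordinate vector. Let $S=\{1,\dots,30\}$, with $\theta_j^*=1$ for $j\le28$ and $\theta^*_{29}=\theta^*_{30}=\sqrt{21}$. Then $\|m\|^2=70n$.

From the other coordinates of $\mathbb R^n$, form $4900$ disjoint groups of size $\lfloor n/5000\rfloor$, arranged in $490$ families of ten groups. For each family and each choice of one coordinate from each of its groups, let $d$ be the indicator vector of the ten chosen coordinates, and add the inactive column
\[
m+490\sqrt{2\log n}\;d .
\]
Call these columns proxies. Let $\Gamma$ consist of the subsets of $\{1,\dots,31\}$ and the sets of proxies with at most one from each family. Block 1 is $\{1,\dots,29,31\}$, and block 2 is the rest. Thus $p\asymp n^{10}$, $\kappa_1^\circ\sim\ell$ and $K\sim\kappa^\circ_2\sim21\ell$. At both $\kappa^{(0)}$ and $\kappa^\circ$ we have $\eta=1-\nu\to1/42$.

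If $\gamma$ consists of $t\ge1$ proxies, then $X_S^TP_\gamma X_S/n$ has rank one, and its non-zero eigenvalue is $70nt/(70nt+20\cdot490^2\log n)$. Hence $n\rho_\Gamma\sim140\log n\sim280\ell$. It follows that $(1-\nu)\mu_j/6$ is asymptotic to $\frac{10}9\ell$ for $j\le28$, and to $\frac{10}9\cdot21\ell$ for $j=29,30$. So each block has exactly one large signal, and A1, A4*, A5 and A6 hold.

In each group, choose the coordinate where $\eps$ is largest. Each of these maxima is $(1+o_P(1))\sqrt{2\log n}$. Let $\hat\gamma$ be the resulting set of $490$ proxies. Fitting $y$ by their average shows that
\[
\|(I-P_{\hat\gamma})y\|^2\le\|\eps\|^2-(1+o_P(1))\,9800\log n ,
\]
whereas $\|(I-P_S)y\|^2=\|\eps\|^2-O_P(1)$. Therefore
\[
\log R_{\hat\gamma}(\kappa^{(0)})\ge\big(9800-(490-30)\cdot21+o_P(1)\big)\ell=(140+o_P(1))\ell .
\]
By orthogonality, the sum of $R_\gamma(\kappa^{(0)})$ over $\gamma\subseteq\{1,\dots,31\}$ tends to one in probability. So, with probability tending to one, these models have total first-step posterior probability below $1/(p+1)$. In that case $\hat\omega^{(1)}_1\le1/(p+1)$ and $\hat s_2\ge1/2$, so $\kappa^{(1)}_1\ge K$ and $\kappa_2^{(1)}\le K+\log2$. Consequently $Z(\kappa^{(1)})\ge R_{\hat\gamma}(\kappa^{(1)})\ge2^{-489}R_{\hat\gamma}(\kappa^{(0)})$, which tends to infinity in probability. \qed

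\end{document}
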